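# The Cost of Depth in Convex-Regularized Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex regularization was brought into Monte-Carlo Tree Search (MCTS) to reduce the number of simulations needed in large problems. Existing guarantees give every strongly convex regularizer the same convergence rate, with constants that hide the depth $H$ of the tree. In this paper, we determine how the choice of regularizer governs the cost of depth. We consider deterministic trees with returns in $[0,1]$ and any analytic convex regularizer with an interior minimizer. First, we show that the number of simulations needed to estimate the root value to a small fixed accuracy $\varepsilon$ falls into one of four classes: bounded, polylogarithmic, polynomial, or at least $\exp(c\sqrt H)$. Only relative entropy is in the first class. Second, we introduce a search method based on bisection of rollouts, and prove with a matching lower bound that the cost in the second class is $(\log H)^{\log_p\log(1/\varepsilon)\pm O(1)}$. Here $p$ is the first order at which the regularizer differs from relative entropy. Finally, we show that Tsallis entropy belongs to the second class, and that in deep trees its cost is exponential in the branching factor, while that of maximum entropy is not.

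## 1 Introduction

Without further assumptions, planning in a tree with $K$ actions and depth $H$ takes about $K^H$ simulations, because a single leaf can carry all the reward. Regularized MCTS replaces the maximum in the backup by a smooth convex function. MENTS uses maximum entropy (Xiao et al., 2019). Dam et al. (2021) extend it to all strongly convex regularizers and argue in favour of Tsallis entropy. Their error probabilities decay almost exponentially in the number of simulations, but the constants come from an induction over the depth. This leaves open whether regularization makes deep trees tractable, and for which regularizers. For relative entropy the answer is classical, since the root value is the logarithm of an average over leaves. No such formula is available for Tsallis entropy.

In this paper, we answer the question by a classification. The class of a regularizer is decided by its Taylor expansion at its minimizer, through the first order $p$ at which it differs from a multiple of relative entropy.

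| Regularizer | Simulations at small fixed $\varepsilon$, as $H\to\infty$ |
|---|---|
| $p=\infty$ (relative entropy) | bounded |
| $3\le p<\infty$ | $(\log H)^{\log_p\log(1/\varepsilon)\pm O(1)}$ |
| $p=2$ | between $cH^{1/3}$ and $H^{C_\varepsilon}$ |
| singular Hessian | at least $\exp(c\sqrt H)$ |

The second row is our main result. It covers Tsallis entropy and reverse relative entropy, at every temperature. The number of rollouts is far smaller than the length of one rollout, so the algorithm cannot even evaluate the nodes of a single path. Instead, it uses bisection to find the few nodes at which the backup differs appreciably from a softmax, and skips the others. The lower bounds hold for all algorithms, even when rewards are noiseless.

## 2 Preliminaries

### 2.1 Search trees and simulations

Let $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. A node is a word $s$ over $\mathcal A$ of length $|s|\le H$. The root is $\emptyset$, the leaves have length $H$, and the other nodes are internal. Each leaf $x$ has an unknown mean return $r(x)\in[0,1]$. A *simulation* chooses a leaf and receives an independent sample in $[0,1]$ with mean $r(x)$. As in the synthetic trees of Xiao et al. (2019) and Dam et al. (2021), transitions are deterministic and the total return is normalized.

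For a function $U$ on nodes, let $U_s=(U(sa))_{a\in\mathcal A}$. A policy $\pi$ assigns to each internal node a point of the simplex $\Pi$. We write $\mathbb E_s^\pi$ for expectation over the path $s=s_{|s|},\dots,s_H$ that it generates. For $q\in\mathbb R^K$, let $[q]=\max_aq_a-\min_aq_a$, and let $[U](s)=[U_s]$. Total variation distance is written $|\pi-\mu|$, so that $|\langle\pi-\mu,q\rangle|\le|\pi-\mu|\,[q]$.

### 2.2 Regularized values and sample complexity

A *regularizer* is a lower semicontinuous convex function $\Omega:\Pi\to[0,\infty]$ that is finite and real analytic in the relative interior, and vanishes at an interior point $\mu$. The temperature is included in $\Omega$. Normalizing the minimum to zero only shifts values by known constants. The backup and the value are

$$F(q)=\max_{\pi\in\Pi}\{\langle\pi,q\rangle-\Omega(\pi)\},\qquad V(s)=F(V_s),\qquad V=r\ \text{ on leaves}.$$

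Equivalently, $V(s)=\max_\pi\mathbb E^\pi_s[r(s_H)-\sum_t\Omega(\pi(s_t))]$.

Let $N(H,\varepsilon)$ be the least $n$ for which some randomized adaptive algorithm, using at most $n$ simulations, achieves $\mathbb E|\hat V-V(\emptyset)|\le\varepsilon$ on every tree of depth $H$. Taking a median of independent runs gives exponentially small failure probabilities.

Throughout, $0<\varepsilon\le1/8$. The positive constants $c,C$ depend only on $\Omega$, hence also on $K$ and $\mu$, and may change between occurrences. Subscripts such as $C_\varepsilon$ indicate further dependence. "For large $H$" means for all $H\ge H_0(\Omega,\varepsilon)$.

## 3 Regularized search in deep trees

### 3.1 Order of contact with relative entropy

Call $\Omega$ *degenerate* if its Hessian at $\mu$, restricted to the simplex, is singular. Otherwise, its *order* $p\in\{2,3,\dots,\infty\}$ is the supremum of the integers $j$ such that, for some $\beta>0$,

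$$\Omega(\pi)-\beta^{-1}\mathrm{KL}(\pi\|\mu)=O(|\pi-\mu|^j)\quad\text{as }\pi\to\mu.$$

When $p\ge3$, the Hessian determines $\beta$, and we define the matching softmax

$$L(q)=\beta^{-1}\log\sum_a\mu_ae^{\beta q_a}.$$

**Proposition 1.** *Let $\Omega$ be nondegenerate.*

1. *We have $\Omega(\pi)\ge c|\pi-\mu|^2$ and $0\le F(q)-\langle\mu,q\rangle\le C[q]^2$. Moreover, $F$ is analytic near $0$.*
2. *If $p=2$, the quadratic Taylor term of $F$ at $0$ is not a multiple of $\mathrm{Var}_\mu(q)$.*
3. *If $3\le p<\infty$, then $|F(q)-L(q)|\le C[q]^p$ for all $q$. Near $0$, $F-L=\Psi+O([q]^{p+1})$, where $\Psi\ne0$ is a homogeneous polynomial of degree $p$ that is invariant under adding constants to $q$.*
4. *If $p=\infty$, then $\Omega=\beta^{-1}\mathrm{KL}(\cdot\|\mu)$ and $N(H,\varepsilon)\le\lceil4e^{2\beta}/\varepsilon^2\rceil^2$.*

### 3.2 Hybrid backup and bisection

Suppose $3\le p<\infty$. Along a random path, the squared increments of $V$ have bounded expected sum. Since $F-L$ is of higher order, nodes with small increments can use $L$ at little total loss. The difficulty is to find the other nodes without knowing $V$.

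Given an approximation $W$ of the value and a threshold $\delta\in(0,1)$, define the *hybrid backup*

$$G_s=\chi_sF+(1-\chi_s)L,\qquad \chi_s=\min\{1,([W_s]/\delta-1)_+\}.\tag{1}$$

Let $\mathcal R_{\theta,\delta}W$ be the value obtained from these backups and the leaf values $\theta r$, for $\theta\in[0,1]$. Our algorithm estimates the iterates

$$W_0=0,\qquad W_j=\mathcal R_{\theta_j,\delta}W_{j-1},\qquad\theta_j=\min\{j/m,1\},\tag{2}$$

where $m$ depends only on $\Omega$. After the first $m$ iterations, each iteration raises the error to the power $p$, up to a constant factor and an additive $O(\delta)$.

To evaluate $W_j$, we would like to move directly to the first node of a rollout at which $[W_{j-1}]>\delta$. Bisection need not find this node, because a jump in value may be undone at the next step. We show that bisection nevertheless defines a randomized stopping time that rarely passes the first jump. Expectations at this stopping time can be computed from a signed combination of boundedly many bisections. This compresses the tree to a depth independent of $H$.

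### 3.3 Polylogarithmic sample complexity

**Theorem 1.** *If $3\le p<\infty$, then for large $H$,*
$$N(H,\varepsilon)\le(\log H)^{\log_p\log(1/\varepsilon)+C}.$$

Each iteration of (2) nests one more bisection. The next result shows that this nesting is unavoidable, up to an additive constant.

**Theorem 2.** *If $3\le p<\infty$, then for large $H$,*
$$N(H,\varepsilon)\ge(\log H)^{\log_p\log(1/\varepsilon)-C}.$$

### 3.4 Polynomial and exponential sample complexity

When $p=2$, small increments can no longer be treated by a softmax.

**Theorem 3.** *If $\Omega$ is nondegenerate, then $N(H,\varepsilon)\le H^{C_\varepsilon}$ for large $H$. If $\Omega$ is strongly convex, one can take $C_\varepsilon=C(\log\log(1/\varepsilon))^2$. If $p=2$, there is $\varepsilon_0>0$ such that $N(H,\varepsilon_0)\ge cH^{1/3}$ for large $H$.*

Without curvature at $\mu$, a policy can cheaply reach a very small set of leaves.

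**Theorem 4.** *Let $w\in[-1,1]^K$ satisfy $\langle\mu,w\rangle=0$. Let $v=\sum_a\mu_aw_a^2$, let $z\in(0,1]$, and put $\pi_a^\pm=\mu_a(1\pm zw_a)$. If $H\Omega(\pi^\pm)\le1/4$ for both signs, then*
$$N(H,1/8)\ge\tfrac14\exp(Hz^2v^2/8).$$
*In particular, every degenerate $\Omega$ has $N(H,1/8)\ge\frac14\exp(c\sqrt H)$.*

## 4 Entropy regularizers

We now specialize the classification. Write $\pi_a=\mu_a(1+w_a)$. An analytic $f$-divergence with $f(1)=0$ and $f''(1)>0$ expands as

$$\sum_a\mu_af(\pi_a/\mu_a)=\sum_{j\ge2}\frac{f^{(j)}(1)}{j!}\sum_a\mu_aw_a^j,$$

so it has $p\ge3$. Its second, third and fourth derivatives at $1$ are proportional to $(1,-1,2)$ for relative entropy, $(1,0,0)$ for Tsallis entropy, and $(1,-2,6)$ for reverse relative entropy. This gives the following orders.

| Name | $\Omega(\pi)/\tau$, up to an additive constant | Order |
|---|---|---|
| Maximum entropy | $\sum_a\pi_a\log\pi_a$ | $\infty$ |
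| Relative entropy, fixed prior | $\mathrm{KL}(\pi\Vert\mu)$ | $\infty$ |
| Tsallis entropy | $\frac12\sum_a\pi_a^2$ | $3$ if $K\ge3$; $4$ if $K=2$ |
| Reverse relative entropy, $K\ge3$ | $\mathrm{KL}(\mu\Vert\pi)$ | $3$ |
| Distance to a nonuniform prior, $K\ge3$ | $\frac12\sum_a(\pi_a-\mu_a)^2$ | $2$ |
| No regularization | $0$ | degenerate |

For the fifth row, $p\ge3$ would force $1/\mu_a+1/\mu_{a'}$ to be the same for all pairs of distinct actions.

**Corollary 1 (Relative entropy).** *The complexity $N(H,\varepsilon)$ is bounded in $H$ for every $\varepsilon$ if and only if $\Omega$ is a positive multiple of $\mathrm{KL}(\cdot\|\mu)$. For every other regularizer and every $J$, there is $\varepsilon$ with $N(H,\varepsilon)\ge(\log H)^J$ for large $H$.*

**Corollary 2 (Tsallis entropy, depth).** *At every fixed temperature, $N(H,\varepsilon)=(\log H)^{\log_3\log(1/\varepsilon)\pm O(1)}$ for $K\ge3$ and large $H$. For $K=2$, the base $3$ is replaced by $4$.*

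**Corollary 3 (Tsallis entropy, branching factor).** *For even $K$ and $H\ge K/(2\tau)$, Tsallis entropy at temperature $\tau$ has $N(H,1/8)\ge\frac14e^{K/(16\tau)}$. Maximum entropy at the same temperature has $N(H,1/8)\le\lceil256e^{2/\tau}\rceil^2$ for all $K$ and $H$.*

For the lower bound, apply Theorem 4 with $w=\pm1$ on the two halves of $\mathcal A$ and $z^2=K/(2\tau H)$. Then $\Omega(\pi^\pm)=\tau z^2/(2K)=1/(4H)$.

**Remarks.** Dam et al. (2021) observe that Tsallis entropy has smaller bias than maximum entropy when $K$ is large. Corollary 3 shows that this advantage has an exponential worst-case price.

The polylogarithmic law also holds for choosing, with probability $2/3$, a root action whose regularized value is within $\varepsilon$ of the best. For the upper bound, estimate each child. For the lower bound, put the hard tree of Theorem 2 under one action, and the midpoint of its two limiting values under the others.

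## 5 Related Work

Regularized MCTS was developed by Xiao et al. (2019) and Dam et al. (2021, 2022), the latter building on the regularized decision processes of Geist et al. (2019). Grill et al. (2020) relate the selection rule of AlphaZero to reverse relative entropy. The closest complexity results concern accuracy at a fixed discount factor, with stochastic transitions. SmoothCruiser uses $\tilde O(\varepsilon^{-4})$ samples (Grill et al., 2019), and Dam (2026) obtains $\tilde O(\varepsilon^{-3})$ from a higher-order Taylor model of the backup. We expand around a softmax instead of a polynomial, which allows arbitrarily many levels to be crossed at once. Goldberg and Chen (2018) obtain polynomial dependence on the horizon at fixed accuracy for optimal stopping. We know of no earlier polylogarithmic bound in the depth for a nonlinear backup other than softmax, and of no earlier classification of this kind.

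The formula behind Proposition 1(4) is the basis of path-integral and linearly solvable control (Kappen, 2005; Todorov, 2006). Corollary 1 is a sample-complexity counterpart of the characterization of entropic risk by Kupper and Schachermayer (2009). Lacker (2016) studies the same iterated conjugates in large deviations, and notes the lack of usable formulas for $f$-divergences.

Several of our tools have earlier sources. Lemmas 1 and 2 are discrete versions of estimates for martingales of bounded mean oscillation and quadratic backward equations (Kazamaki, 1994; Tevzadze, 2008). Local quadratic convergence of soft policy iteration is known in discounted problems (Cen et al., 2022), and Theorem 3 uses a version that is uniform in $H$. Luo et al. (2024) use bisection of rollouts as a heuristic for locating errors in reasoning chains.

## 6 Conclusion

We classified analytic convex regularizers with an interior minimizer by the cost of searching deep deterministic trees. Curvature at the minimizer makes the cost polynomial. Agreement with relative entropy to second order makes it polylogarithmic, with an exponent that we determined up to an additive constant. Only exact agreement makes it bounded.

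These results concern the regularized value at a fixed temperature. The threshold $H_0$ in Theorem 1 is very large, and we do not claim that the algorithm is practical. The exact polynomial exponent for $p=2$ remains open.

## A Proofs

We first prove Proposition 1 and two stability estimates that are uniform in the depth. Theorem 1 follows from the convergence of the iteration (Lemma 3) and its implementation by bisection (Lemmas 4 and 5). Theorem 2 hides a correlation between siblings at a random depth and nests this construction (Lemmas 6–8). Theorems 3 and 4 come last.

We write $\mathbb E_s=\mathbb E_s^\mu$ and $\mu_{\min}=\min_a\mu_a$. Martingale statements refer to $\mu$ unless another policy is named. Sums along a path run over its internal nodes. Estimates of quantities in $[0,1]$ are clipped to $[0,1]$.

### A.1 Local duality and stability

**Proof of Proposition 1.**

(1) Quadratic growth holds near $\mu$ by Taylor's theorem, and extends to the bounded set $\Pi$ by convexity along rays. Hence
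$$0\le F(q)-\langle\mu,q\rangle\le\max_{u\ge0}(u[q]-cu^2)\le C[q]^2.$$
By the implicit function theorem, the maximizer $\pi_F(q)$ is analytic near $0$, and so is $F$.

(2) The quadratic terms of $\Omega$ and $F$ are conjugate forms. The conjugate of the quadratic term of relative entropy is $\frac12\mathrm{Var}_\mu$. Proportionality on the side of $F$ would therefore give $p\ge3$.

(3) Let $R=\Omega-\beta^{-1}\mathrm{KL}(\cdot\|\mu)$, and let $R_p\neq0$ be its leading Taylor term at $\mu$. Let $\pi_L$ be the maximizer for $L$. Using each maximizer in the other problem gives
$$-R(\pi_L(q))\le F(q)-L(q)\le-R(\pi_F(q)).$$
Both maximizers equal $\mu+Aq+O([q]^2)$, for the same linear map $A$ onto the tangent space of $\Pi$, with $A\mathbf 1=0$. Thus $\Psi(q)=-R_p(Aq)$. For $[q]$ bounded away from zero, use $|F-L|\le[q]$.

(4) Analyticity gives equality in the interior. Closed convex functions are continuous along segments from the interior to the boundary, so equality holds everywhere. Then $e^{\beta V(\emptyset)}=\mathbb E_\emptyset e^{\beta r(s_H)}$. Draw $n$ leaves, estimate each return from $n$ simulations, and substitute. The mean error in $V(\emptyset)$ is at most $2e^\beta/\sqrt n$. ∎

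Until Section A.5, $\Omega$ is nondegenerate. Call $G:\mathbb R^K\to\mathbb R$ *admissible* if it is convex and monotone, commutes with adding constants, and satisfies
$$0\le G(q)-\langle\mu,q\rangle\le b[q]^2.$$
Fix $b$ so that $F$ is admissible, and also $L$ when $p\ge3$. Convex combinations of admissible backups are admissible. A *value function* is a node function $U$ with values in $[0,1]$ such that $U(s)=G_s(U_s)$ for some admissible backups $G_s$.

Every subgradient $\pi\in\partial G(q)$ is a probability vector. Its cost $\langle\pi,q\rangle-G(q)$ equals $\sup_u\{\langle\pi,u\rangle-G(u)\}$. Taking for $u$ a multiple of the indicator of $\{a:\pi_a>\mu_a\}$ gives the first inequality in

$$\frac{|\pi-\mu|^2}{4b}\le\langle\pi,q\rangle-G(q)\le|\pi-\mu|\,[q].\tag{3}$$

The second follows from $G(q)\ge\langle\mu,q\rangle$. In particular, $|\pi-\mu|\le4b[q]$.

Since $\mathrm{KL}(\pi\|\mu)\le4|\pi-\mu|^2/\mu_{\min}$, (3) also gives $e^{\bar\beta G(q)}\le\sum_a\mu_ae^{\bar\beta q_a}$ with $\bar\beta=16b/\mu_{\min}$. So, for every value function $U$,

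$$U\ \text{ and }\ e^{\bar\beta}-e^{\bar\beta U}\ \text{ are nonnegative supermartingales.}\tag{4}$$

For a function $g$ on internal nodes and a node function $D$, define
$$\|g\|_\pi=\max_s\mathbb E^\pi_s\sum_t|g(s_t)|,\qquad\|D\|_*=\big\|[D]^2\big\|_\mu^{1/2},\qquad\Delta D(s)=D(s)-\langle\mu,D_s\rangle.$$
Then $\|\cdot\|_*$ is a seminorm, and $[D]\le\|D\|_*$ at every internal node.

**Lemma 1.** *Let $\pi$ be a policy and $B_\pi=\big\||\pi-\mu|^2\big\|_\pi$.*

1. *If $|D|\le u$, then $\|[D]^2\|_\pi\le C\big(u^2(1+B_\pi)+u\|\Delta D\|_\pi\big)$.*
2. *Every supermartingale $D$ satisfies $\|D\|_*\le C\|D\|_\infty$.*
3. *Every $g$ satisfies $\|g\|_\pi\le C(1+B_\pi)\|g\|_\mu$.*

*Proof.* (1) Since $\mathrm{Var}_\mu(q)\ge c[q]^2$,
$$\langle\mu,D_s^2\rangle-D(s)^2\ge c[D_s]^2-2u|\Delta D(s)|.$$
Replacing $\mu$ by $\pi(s)$ on the left changes it by at most
$$2u|\pi(s)-\mu|[D_s]\le\tfrac c2[D_s]^2+Cu^2|\pi(s)-\mu|^2.$$
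Sum along a path drawn from $\pi$. In expectation, the left side telescopes to at most $u^2$.

(2) Here $\Delta D\ge0$, so telescoping gives $\|\Delta D\|_\mu\le2\|D\|_\infty$. Apply (1) with $\pi=\mu$.

(3) Put $D(s)=\mathbb E_s\sum_t|g(s_t)|$ and $u=\|g\|_\mu$, so that $\Delta D=|g|$. Telescoping under $\pi$, Cauchy–Schwarz and (1) give
$$\|g\|_\pi\le u+\big\||\pi-\mu|[D]\big\|_\pi\le u+\sqrt{CB_\pi\big(u^2(1+B_\pi)+u\|g\|_\pi\big)}.$$
Solving for $\|g\|_\pi$ proves the claim. ∎

**Lemma 2.** *Let $U,U'$ be value functions, where $U$ has backups $G_s$. Put $g(s)=U'(s)-G_s(U'_s)$ and $u=\|g\|_\mu+\max_{\rm leaves}|U'-U|$. Then*
$$\|U'-U\|_\infty+\|U'-U\|_*\le Cu.$$

*Proof.* By Lemma 1(2), the left side is at most $C$. We may therefore assume that $u$ is below a small constant. Let $D=U'-U$, and choose $\pi(s)\in\partial G_s(U_s)$ and $\pi'(s)\in\partial G_s(U'_s)$. Convexity gives

$$g(s)+\langle\pi(s),D_s\rangle\le D(s)\le g(s)+\langle\pi'(s),D_s\rangle.\tag{5}$$

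Summing (3) along paths gives $B_\pi\le4b$ and
$$B_{\pi'}\le4b(1+\|g\|_{\pi'})\le4b\big(1+Cu(1+B_{\pi'})\big).$$
As $u$ is small and $B_{\pi'}$ is finite, $B_{\pi'}\le C$. Iterating (5) down to the leaves and using Lemma 1(3) yields $\|D\|_\infty\le Cu$.

By (3) and (5), $|\Delta D|\le|g|+4b([U]+[U'])[D]$. Hence $\|\Delta D\|_\mu\le u+C\|D\|_*$. Lemma 1(1) now gives $\|D\|_*^2\le C(u^2+u\|D\|_*)$, so $\|D\|_*\le Cu$. ∎

### A.2 The polylogarithmic upper bound

Assume $3\le p<\infty$ and $H\ge16$. Let $V^\theta$ be the value for the backup $F$ and the returns $\theta r$.

**Lemma 3.** *There is $C_0\ge1$ such that, for every value function $W$, the function $U=\mathcal R_{\theta,\delta}W$ satisfies*
$$\|U-V^\theta\|_\infty+\|U-V^\theta\|_*\le C_0\big(\delta+\|W-V^\theta\|_*^p\big).$$

*Proof.* Apply Lemma 2 with $U'=V^\theta$. The residual $g(s)=(1-\chi_s)(F-L)(V^\theta_s)$ vanishes unless $[W_s]<2\delta$. At such nodes, with $D=V^\theta-W$,
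$$|g|\le C([W]^p+[D]^p)\le C\big(\delta[W]^2+\|D\|_*^{p-2}[D]^2\big).$$
Sum along paths and use $\|W\|_*\le C$. ∎

A node function, defined for each tree, is *estimable at cost $T=T(H)\ge1$* if, for every $\eta>0$, some routine estimates it at any requested node with mean absolute error at most $\eta$ using at most $C_\eta T$ simulations. The constant must not depend on $H$, the tree or the node. Every call uses fresh randomness. Put
$$T^+=T\log H\log\log H.$$

**Lemma 4 (Skipping to the first jump).** *Let $W$ be a value function estimable at cost $T$, and let $\delta,\kappa\in(0,1)$. Consider a path drawn from $\mu$, starting at an internal node $s$. Let $\sigma$ be its first time $t$ with $[W](s_t)>\delta$, or $H$ if there is none. There is a randomized stopping time $\rho\in\{|s|,\dots,H\}$ with the following properties.*

1. *$\mathbb P(\rho>\sigma)\le\kappa$.*
2. *With probability at least $1/2$, the node $s_\rho$ is a leaf or has a child $y$ with $|W(y)-W(s)|\ge\delta/8$.*
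3. *For every $\eta>0$, one can generate nodes $y_1,\dots,y_n$ and real weights $w_1,\dots,w_n$ such that, for every node function $\phi$,*
$$\Big|\mathbb E\sum_iw_i\phi(y_i)-\mathbb E\phi(s_\rho)\Big|\le\eta\|\phi\|_\infty.$$
*This uses at most $C'T^+$ simulations, with $n\le C'$ and $\sum_i|w_i|\le C'$, where $C'$ does not depend on $H$, the tree or $s$.*

*Proof.*

**The search.** For an internal node $x$ in the subtree of $s$, let $d(x)=\max_a|W(xa)-W(s)|$. A *test* of $x$ answers "near" or "far". It errs if it answers near when $d(x)\ge\delta/4$, or far when $d(x)<\delta/8$.

Given a full path from $s$, start with $\mathrm{lo}=|s|-1$ and $\mathrm{hi}=H$. While $\mathrm{hi}-\mathrm{lo}>1$, test the node of the path at depth $\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. Move hi to that depth if the answer is far, and move lo there otherwise. Let $\xi$ be the final value of hi.

Fix an integer $\lambda\ge1$, to be chosen below independently of $H$. There are $O(\log H)$ tests. Using medians of $O(\log(\lambda\log H))$ estimates of $W$, we ensure that on every path the probability of any error is at most $1/(2\lambda)$. One search then costs $O(T^+)$.

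**The search stops early with positive probability.** We claim that, on $\{\sigma<H\}$,

$$\mathbb P(\xi\le\sigma\mid\text{path up to }\sigma)\ge c_0\delta,\tag{6}$$

where $c_0$ depends only on $\Omega$.

Some child $y$ of $s_\sigma$ has $|W(y)-W(s)|>\delta/2$, and the path moves to $y$ with probability at least $\mu_{\min}$. A nonnegative supermartingale started at $u$ ever reaches $u+u'$ with probability at most $u/(u+u')$. Apply this to the first process in (4) if $W(y)<W(s)$, and to the second otherwise. With probability at least $c\delta$, the process $W$ stays at distance more than $\delta/4$ from $W(s)$, from $y$ onwards.

On that event, $d(s_t)\ge\delta/4$ for all $\sigma\le t<H$. If no test errs, lo stays below $\sigma$, and so $\xi\le\sigma$. This proves (6).

**The stopping time.** For internal $x$, define the deterministic number
$$k(x)=\mathbb P(s_\xi=x\mid\text{the path passes through }x).$$
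Walk down from $s$, and stop at each internal node $x$ with probability $\lambda k(x)/(1+\lambda k(x))$, using independent coins. Always stop at a leaf. This defines $\rho$.

Let $Z_t=\prod_{j=|s|}^t(1+\lambda k(s_j))^{-1}$, with $Z_{|s|-1}=1$. Then $Z$ is nonincreasing and $Z_{t-1}-Z_t=\lambda k(s_t)Z_t$. By (6),
$$c_0\delta\,\mathbb P(\rho>\sigma)=c_0\delta\,\mathbb E[Z_\sigma;\sigma<H]\le\mathbb E[Z_\sigma;\xi\le\sigma<H]\le\mathbb E[Z_\xi;\xi<H].$$
The last expression equals $\mathbb E\sum_tk(s_t)Z_t$, which is at most $1/\lambda$. Taking $\lambda=\lceil1/(c_0\delta\kappa)\rceil$ proves property 1.

For internal $x$, we have $\mathbb P(s_\rho=x)\le\lambda\mathbb P(s_\xi=x)$. The search returns an internal node with $d(x)<\delta/8$ only after an error. This proves property 2.

**Computing expectations.** On the subtree of $s$, define for $\nu\ge0$
$$R_\nu\phi(x)=\mathbb E_x\sum_{t=|x|}^{H-1}k(s_t)\phi(s_t)\prod_{j=|x|}^t(1+\nu k(s_j))^{-1}.$$

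The kernel $R_0$ can be sampled with one search. Extend $x$ to a leaf using $\mu$, and search the whole path from $s$ to that leaf. Return $s_\xi$ if $|x|\le\xi<H$, and return nothing otherwise. An internal descendant $y$ of $x$ is returned with probability $\mathbb P_x(\text{reach }y)k(y)$, as required. In particular, $R_0$ is sub-Markov. Since $0\le R_\nu\le R_0$ as kernels, every $R_\nu$ has operator norm at most $1$ for the supremum norm.

The function $f=R_\nu\phi$ is the unique solution of
$$(1+\nu k(x))f(x)=k(x)\phi(x)+\langle\mu,f_x\rangle,\qquad f=0\text{ on leaves}.$$
It follows that $R_{\nu+1/2}=R_\nu(I-\frac12R_{\nu+1/2})$, and therefore
$$R_{\nu+1/2}=\sum_{j\ge0}(-\tfrac12)^jR_\nu^{j+1}.$$
The $j$-th term has norm at most $2^{-j}$. Truncate the series and use induction over $\nu=0,\frac12,\dots,\lambda$. This gives a polynomial $P$, depending only on $\lambda$ and $\eta$, with $\|R_\lambda-P(R_0)\|\le\eta/(2\lambda)$.

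Finally, let $M\phi(x)=\mathbb E_x\phi(s_H)$. Since $\mathbb E[\phi(s_\rho);\rho<H]=\lambda R_\lambda\phi(s)$,
$$\mathbb E\phi(s_\rho)=M\phi(s)+\lambda R_\lambda(\phi-M\phi)(s).$$
Replace $R_\lambda$ by $P(R_0)$. The result is a fixed finite linear combination of the kernels $R_0^j$ and $R_0^jM$. Each is sampled with at most $j$ searches, giving weight zero to a run that returns nothing. This proves property 3. ∎

**Lemma 5.** *If the value function $W$ is estimable at cost $T$, then for fixed $\theta$ and $\delta$, the function $U=\mathcal R_{\theta,\delta}W$ is estimable at cost $T^+$.*

*Proof.* For a node function $\phi$, put $\bar\phi(x)=G_x(\phi_x)$ at internal nodes, with $G_x$ as in (1), and put $\bar\phi=\phi$ on leaves. Using the stopping time of Lemma 4 from each internal $s$, define
$$\mathcal T\phi(s)=\beta^{-1}\log\mathbb E_s e^{\beta\bar\phi(s_\rho)},\qquad\mathcal T\phi=\theta r\text{ on leaves}.$$
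The operator $\mathcal T$ is monotone, convex and nonexpansive in the supremum norm. It preserves the range $[0,1]$. At internal nodes, it commutes with adding constants.

**$U$ is almost a fixed point.** We have $\bar U=U$. Before time $\sigma$, the backup is $L$, so $e^{\beta U(s)}=\mathbb E_se^{\beta U(s_{\rho\wedge\sigma})}$. Lemma 4(1) gives

$$\|\mathcal TU-U\|_\infty\le C\kappa.\tag{7}$$

**Boundedly many iterations suffice.** Let $s'$ be the node reached by moving to $s_\rho$ and then, if $s_\rho$ is internal, taking one more step from $\mu$. Put
$$\Lambda=1-(1-W)^2+\mathbf 1_{\rm internal}\in[0,2].$$
Since $W$ is a supermartingale, Lemma 4(2) gives, for internal $s$,
$$\Lambda(s)-\mathbb E\Lambda(s')\ge\mathbb E\big[(W(s')-W(s))^2+\mathbf 1_{s'\text{ is a leaf}}\big]\ge\mu_{\min}\delta^2/128.$$

For $z>0$, admissibility and Hoeffding's lemma give $\mathcal T(z\Lambda)(s)\le z\mathbb E\Lambda(s')+Cz^2$. Choose $z=c\delta^2\le1/2$. Then $\mathcal T(z\Lambda)\le z\Lambda-\alpha$ at internal nodes, where $\alpha=c\delta^4$ does not depend on $\kappa$.

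For $n\ge1/\alpha$, put $\psi_j=1+z\Lambda+(n-j)\alpha$. For $j<n$, we have $\mathcal T\psi_j\le\psi_{j+1}$ at all nodes, including leaves. Hence $\mathcal T^n(n\alpha)\le\psi_n\le2$, where numbers denote constant functions. Convexity of $\mathcal T^n$ gives
$$\mathcal T^n1\le\mathcal T^n0+\frac2{n\alpha}.$$
Since $\mathcal T^n0\le\mathcal T^nU\le\mathcal T^n1$, (7) implies
$$\|U-\mathcal T^n0\|_\infty\le\frac2{n\alpha}+Cn\kappa.$$
Given $\eta$, choose first $n$ and then $\kappa$ to make this at most $\eta/2$. Neither depends on $H$.

**Each iteration is estimable.** Suppose that $\phi$ takes values in $[0,1]$ and is estimable at cost $T^+$. Then so is $\bar\phi$, which is a Lipschitz function of at most $2K$ values of $\phi$ and $W$.

To estimate $\mathcal T\phi(s)$ at an internal node, generate the nodes and weights of Lemma 4(3), and estimate each $e^{\beta\bar\phi(y_i)}$ to a sufficiently small constant accuracy. Average a constant number of independent weighted sums, clip to $[1,e^\beta]$, and apply $\beta^{-1}\log$. This achieves any prescribed accuracy with boundedly many searches and boundedly many calls for $\phi$ and $W$. At a leaf, average simulations.

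The searches call only $W$, so their cost is added to the cost of the calls for $\phi$, rather than multiplied by it. Thus $\mathcal T\phi$ is estimable at cost $T^+$. Applying this $n$ times completes the proof. ∎

**Proof of Theorem 1.** Choose $u>0$ with $2C_0u^{p-1}\le1/2$. By Lemma 2, there is an integer $m$ such that $\|V^\theta-V^{\theta'}\|_*\le u/2$ whenever $|\theta-\theta'|\le1/m$. Run (2) with $\delta=\min\{u,\varepsilon\}/(4C_0)$, and put
$$e_j=\|W_j-V^{\theta_j}\|_\infty+\|W_j-V^{\theta_j}\|_*.$$

We have $e_0=0$. If $e_{j-1}\le u/2$, Lemma 3 gives $e_j\le C_0\delta+C_0u^p\le u/2$. For $j\ge m$, it gives
$$e_{j+1}\le\max\{2C_0\delta,\,2C_0e_j^p\}.$$
Multiplying by $(2C_0)^{1/(p-1)}$ and iterating yields $e_{m+i}\le\max\{2C_0\delta,2^{-p^i}\}$. Hence $e_J\le\varepsilon/2$ for $J=m+\lceil\log_p\log_2(2/\varepsilon)\rceil$.

By Lemma 5, $W_J(\emptyset)$ can be estimated to accuracy $\varepsilon/2$ with $C_\varepsilon(\log H\log\log H)^J$ simulations. For large $H$, this is at most $(\log H)^{J+1}$. ∎

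### A.3 The polylogarithmic lower bound

Assume $3\le p<\infty$. For a random variable $X_0$, define $X_{j+1}=F(\mathbf X_j)$, where $\mathbf X_j$ consists of $K$ independent copies of $X_j$. Thus $X_j$ is the value of a tree of depth $j$ with independent leaves distributed as $X_0$.

**Lemma 6.** *There are $z_0\in(0,1]$ and $\gamma\in(\sum_a\mu_a^2,1)$ with the following property. If $X_0\in[0,z_0]$, then $\mathrm{Var}X_j\le\gamma^j\mathrm{Var}X_0$, and $X_j$ converges in $L^2$ to a constant $\mathcal E(X_0)$, uniformly over the law of $X_0$. The map $\mathcal E$ is continuous under weak convergence.*

*Proof.* On $[0,z_0]^K$, we have $0\le\partial_aF\le\mu_a+Cz_0$. For small $z_0$, the Efron–Stein inequality gives the variance bound with $\gamma=\sum_a(\mu_a+Cz_0)^2<1$. Admissibility gives $0\le\mathbb EX_{j+1}-\mathbb EX_j\le C\,\mathrm{Var}X_j$, and uniform convergence follows. Each $\mathbb EX_j$ is weakly continuous in the law of $X_0$, hence so is the limit. ∎

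The number $\mathcal E(X_0)$ lies in the convex hull of the support of $X_0$, and $\mathcal E$ commutes with translations.

**Lemma 7.** *After decreasing $z_0$, there are finitely supported random vectors $q^0,q^1\in[0,1]^K$ with the same one-dimensional marginals such that*
$$\mathcal E(F(zq^1))-\mathcal E(F(zq^0))\ge cz^p\qquad(0<z\le z_0).$$

*Proof.* Let $q\in[0,1]^K$ be finitely supported, and let $X_0=F(zq)$. Define the linear analogues $Y_0=\langle\mu,q\rangle$ and $Y_{j+1}=\langle\mu,\mathbf Y_j\rangle$, where $\mathbf Y_j$ consists of independent copies of $Y_j$. Put $\Xi=e^{\beta F}-e^{\beta L}$. Since $\mathbb Ee^{\beta L(\mathbf X_j)}=\mathbb Ee^{\beta X_j}$, telescoping gives
$$e^{\beta\mathcal E(X_0)}=\sum_a\mu_a\mathbb Ee^{\beta zq_a}+\mathbb E\,\Xi(zq)+\sum_{j\ge0}\mathbb E\,\Xi(\mathbf X_j).$$

We have $|\mathbb E\,\Xi(\mathbf X_j)|\le Cz^{p-2}\mathrm{Var}X_j\le Cz^p\gamma^j$. Also, $X_j/z\to Y_j$ in law as $z\to0$. Dominated convergence yields
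$$e^{\beta\mathcal E(X_0)}=\sum_a\mu_a\mathbb Ee^{\beta zq_a}+\beta z^p\big(S(q)+o(1)\big),\qquad S(q)=\mathbb E\Psi(q)+\sum_{j\ge0}\mathbb E\Psi(\mathbf Y_j).$$
The first term depends only on the marginals of $q$. It therefore suffices to show that $S$ does not.

Suppose that it does. Let $q^{(\omega)}$ equal $q$ with probability $\omega$, and $0$ otherwise. For this vector, $|\mathbb E\Psi(\mathbf Y_j)|\le C\,\mathrm{Var}Y_j\le C\omega\gamma^j$. Each $\mathbf Y_j$ is a linear function of finitely many independent copies of $Y_0$. To first order in $\omega$, only the events on which exactly one copy is nonzero contribute. By homogeneity of $\Psi$ and dominated convergence,
$$\lim_{\omega\to0}S(q^{(\omega)})/\omega=\mathbb E\Phi(q),\qquad\Phi(x)=\Psi(x)+\alpha\langle\mu,x\rangle^p,$$
for a real number $\alpha$ independent of $q$. Thus $\mathbb E\Phi(q)$ depends only on the marginals.

Take $q$ uniform on two vectors $x,y$. Exchanging their $a$-th coordinates preserves the marginals, so
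$$\Phi(x)+\Phi(y)=\Phi(y_a,x_{-a})+\Phi(x_a,y_{-a}).$$
All mixed second derivatives of $\Phi$ therefore vanish, and $\Phi(x)=\sum_a\alpha_ax_a^p$ for some coefficients $\alpha_a$. Differentiating in the direction $\mathbf 1$, along which $\Psi$ is constant, gives
$$\alpha\langle\mu,x\rangle^{p-1}=\sum_a\alpha_ax_a^{p-1}.$$
Since $p-1\ge2$, the left side contains mixed monomials unless $\alpha=0$. So $\alpha$ and all $\alpha_a$ vanish, and $\Psi=0$. This contradicts Proposition 1. ∎

**The hard trees.** Put $u_0^0=0$ and $u_0^1=z_0$. For $i\in\{0,1\}$, define
$$z_j=u_j^1-u_j^0,\qquad u^i_{j+1}=u_j^0+\mathcal E(F(z_jq^i)).$$
The intervals $[u_j^0,u_j^1]$ are nested, and $z_{j+1}\ge cz_j^p$. Hence

$$z_j\ge\exp(-Cp^j).\tag{8}$$

By continuity of $\mathcal E$, for every $y\in[0,1]$ there is $\vartheta_j(y)\in[0,1]$ such that
$$\mathcal E\big(u_j^0+z_j\,\mathrm{Bernoulli}(\vartheta_j(y))\big)=u_j^0+z_jy.$$

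Fix an integer $h$. We define random noiseless trees $I_j^i$ of depth $3hj$. The tree $I_0^i$ is a leaf with return $u_0^i$. The tree $I_{j+1}^i$ is built with independent draws as follows.

1. Draw a depth $t^*$ uniformly from $\{h,\dots,2h-1\}$.
2. For each node $x$ of depth $t^*$, draw a copy $q(x)$ of $q^i$.
3. For each node $y$ of depth $3h$ below $xa$, draw a bit $i_y$ with mean $\vartheta_j(q_a(x))$.
4. Attach a copy of $I_j^{i_y}$ at $y$.

For fixed $j$, the root value of $I_j^i$ tends to $u_j^i$ in probability as $h\to\infty$. Indeed, assume this for $j$, and condition on $t^*$. Given $q(x)$, the values at depth $3h$ below $xa$ are independent and identically distributed, and lie at least $h$ levels lower. By Lemma 6 and the choice of $\vartheta_j$, the value of $xa$ tends to $u_j^0+z_jq_a(x)$, uniformly in $t^*$. The values at depth $t^*$ are therefore independent, with a common law tending to that of $u_j^0+F(z_jq^i)$. Since $t^*\ge h$, a second use of Lemma 6 proves the claim for $j+1$.

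**Lemma 8.** *Let $\ell=\lfloor\frac12\log_2h\rfloor$. Let $\zeta_j$ be the largest difference between the acceptance probabilities on $I_j^0$ and $I_j^1$, over algorithms making fewer than $\ell^j$ queries. For fixed $j$, $\zeta_j\to0$ as $h\to\infty$.*

*Proof.* We have $\zeta_0=0$. It suffices to prove

$$\zeta_{j+1}\le2\ell^{j+1}\zeta_j+\ell^22^\ell/h,\tag{9}$$

since then $\zeta_j$ is at most $h^{-1/2}$ times a polynomial in $\log h$.

Consider an algorithm making fewer than $\ell^{j+1}$ queries to $I^i_{j+1}$. Modify the answers in each subtree attached at a node $y$ of depth $3h$. Answer its first $\ell^j-1$ queries as if it were a copy of $I_j^0$. At the next query to it, read $i_y$, and continue from the law of $I_j^{i_y}$ conditioned on the earlier answers. Continue arbitrarily if these answers have probability zero.

Make this change for one subtree at a time, in order of first visit. Each change alters the acceptance probability by at most $\zeta_j$. Indeed, a distinguisher for $I_j^0$ and $I_j^1$ can generate everything else itself and, when $i_y=1$, forward the first $\ell^j-1$ queries in that subtree to its own oracle. The total change over the two hypotheses is at most $2\ell^{j+1}\zeta_j$.

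The modified procedure reads fewer than $\ell$ bits $i_y$, and otherwise uses only its own randomness. Fix that randomness. We obtain a decision tree with at most $2^\ell$ branches. On each branch, mark the depth of the last common ancestor of every pair of nodes read. At most $\ell^22^\ell$ depths are marked in total.

Suppose that $t^*$ is unmarked. Then, on every branch, the nodes read below any one node $x$ of depth $t^*$ all lie below the same child of $x$. Given $t^*$, the probability of that branch involves only one coordinate of each $q(x)$. It is therefore the same for $i=0$ and $i=1$. This proves (9). ∎

**Proof of Theorem 2.** By (8), $z_J>4\varepsilon$ for $J=\lfloor\log_p\log(1/\varepsilon)-C\rfloor$, provided $J\ge1$. If $J<1$, the theorem follows from $N\ge1$.

Take $h=\lfloor H/(3J)\rfloor$, and extend $I_J^i$ to depth $H$ by constant subtrees. The mean outputs of an $\varepsilon$-accurate algorithm on $I^0_J$ and $I^1_J$ differ by at least $2\varepsilon-o(1)$. Accepting with probability equal to the output gives a distinguisher. By Lemma 8, $N(H,\varepsilon)\ge\ell^J\ge(\log H)^{J-1}$ for large $H$. ∎

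### A.4 The polynomial class

**Proof of Theorem 3, upper bound.** First let $\Omega$ be strongly convex, so that $|\nabla F(q)-\nabla F(q')|\le C[q-q']$. Call $W\ge0$ a *$\theta$-subsolution* if $W(s)\le F(W_s)$ at internal nodes and $W\le\theta r$ on leaves. Put $\pi(s)=\nabla F(W_s)$ and
$$\mathcal N_\theta W(s)=\mathbb E_s^\pi\Big[\theta r(s_H)-\sum_t\Omega(\pi(s_t))\Big].$$
Backward induction gives $W\le\mathcal N_\theta W\le V^\theta$. In particular, $\|\Omega(\pi)\|_\pi\le1$. Also, $\mathcal N_\theta W$ is a $\theta'$-subsolution for every $\theta'\ge\theta$.

Let $D=V^\theta-W$ and $u=\|D\|_\infty$. Convexity gives $D(s)\ge\langle\pi(s),D_s\rangle$. Telescoping $(u-D)^2$ under $\pi$ shows that the expected sum of the variances $\mathrm{Var}_{\pi(s)}(D_s)$ is at most $u^2$.

If $\pi(s)\ge\mu/2$ coordinatewise, then $[D_s]^2\le C\,\mathrm{Var}_{\pi(s)}(D_s)$. Otherwise $\Omega(\pi(s))\ge c$, so $[D_s]^2\le Cu^2\Omega(\pi(s))$. Thus $\|[D]^2\|_\pi\le Cu^2$, and
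$$(V^\theta-\mathcal N_\theta W)(s)=\mathbb E^\pi_s\sum_t\Big(F(V^\theta_{s_t})-F(W_{s_t})-\langle\pi(s_t),D_{s_t}\rangle\Big)\le Cu^2.$$

We also have $\|V^\theta-V^{\theta'}\|_\infty\le|\theta-\theta'|$. The schedule in the proof of Theorem 1, with $\mathcal N$ in place of $\mathcal R$ and exponent $2$, therefore reaches error $\varepsilon/2$ in $J=\log_2\log(1/\varepsilon)+O(1)$ iterations.

To estimate $\mathcal N_\theta W$, run rollouts of $\pi$, using at each visited node $s$ fresh estimates of $W_s$ with mean error $\eta'$. On $[0,1]^K$, both $\nabla F(q)$ and $\Omega(\nabla F(q))=\langle\nabla F(q),q\rangle-F(q)$ are bounded and Lipschitz. Such a rollout can be coupled to follow the path of an exact one, except with probability $CH\eta'$. Its return is $O(H)$, so its bias is at most $CH^2\eta'$.

Accuracy $\eta$ thus requires $CH^3/\eta^2$ calls for $W$ at accuracy $c\eta/H^2$. After $J$ levels, the cost is $C_\varepsilon H^{O(J^2)}$.

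For general nondegenerate $\Omega$, apply this result to the strongly convex regularizer $\Omega+c\varepsilon\sum_a(\pi_a-\mu_a)^2$. An optimal policy for $\Omega$ has $B_\pi\le4b$, so for small $c$ the root value changes by at most $\varepsilon/2$. ∎

**Proof of Theorem 3, lower bound.** Let $Q(q)=\frac12q^\top Aq$ be the quadratic term of $F$, so that $A\mathbf 1=0$. Put $\nu=\sum_a\mu_a^2<1$. Some pair of distinct actions, say $1$ and $2$, satisfies
$$\alpha:=A_{12}+\mu_1\mu_2\frac{\operatorname{tr}A}{1-\nu}\ne0.$$
Otherwise $A$ would be a multiple of $\operatorname{diag}(\mu)-\mu\mu^\top$, contrary to Proposition 1(2).

Let $\Sigma^0=I$, and obtain $\Sigma^1$ from $I$ by setting the entries $(1,2)$ and $(2,1)$ to $1$. Under hypothesis $i$, give the edges leaving each internal node an independent centred Gaussian vector of weights, with covariance $\Sigma^i/H$. Let $X(x)$ be the sum of the weights on the path to the leaf $x$, plus an independent standard Gaussian. Under both hypotheses, each $X(x)$ has variance $2$. The covariances differ by at most $1/H$.

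**The values differ.** For a function $f$ on leaves, put $M^f(s)=\mathbb E_sf(s_H)$ and $\mathcal Q(f)=\mathbb E_\emptyset\sum_tQ(M^f_{s_t})$. By orthogonality of martingale increments, this quadratic form satisfies $0\le\mathcal Q(f)\le C\,\mathbb E_\emptyset f(s_H)^2$.

Write $\mathbf E_i$ for expectation over the random tree, and fix a node $s$ of depth $t$. Passing from $i=0$ to $i=1$ has the following effects:

- the mean of $M^X(s1)M^X(s2)$ increases by $1/H$;
- the means of the products for other pairs of distinct children are unchanged;
- the mean of each $M^X(sa)^2$ increases by $(2\mu_1\mu_2/H)\sum_{j=0}^{H-t-2}\nu^j$.

Summing over $t$ gives $\mathbf E_1\mathcal Q(X)-\mathbf E_0\mathcal Q(X)=\alpha+O(1/H)$. Let $f$ be $X$ clipped to $[-R,R]$. By Cauchy–Schwarz, $\mathbf E_i|\mathcal Q(f)-\mathcal Q(X)|\to0$ as $R\to\infty$, uniformly in $H$. Fix $R$ so that $|\mathbf E_1\mathcal Q(f)-\mathbf E_0\mathcal Q(f)|\ge|\alpha|/2$ for large $H$.

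Take $r=\frac12+zf$ with $0<z\le1/(2R)$. Lemma 1(2), applied to $V-\frac12$, gives $\|V\|_*\le Cz$. The function $D=V-\frac12-zM^f$ is a supermartingale, with $D(s)=\mathbb E_s\sum_t\Delta V(s_t)\in[0,Cz^2]$. Hence $\|D\|_*\le Cz^2$. Taylor's theorem gives
$$|\Delta V(s)-z^2Q(M^f_s)|\le C\big([V_s]^3+[D_s][V_s]+[D_s]^2\big).$$
Summing along paths, we obtain, uniformly in $H$,
$$V(\emptyset)=\tfrac12+zM^f(\emptyset)+z^2\mathcal Q(f)+O(z^3).$$
The linear term has mean zero under both hypotheses. For a small fixed $z$, the mean root values therefore differ by at least $z^2|\alpha|/4=:4\varepsilon_0$.

**The observations are close.** Fix the internal randomness of an algorithm. We may let it observe the unclipped $X$ at $n$ distinct leaves. For a transcript $y\in\mathbb R^n$, let $\Gamma_i$ be the covariance matrix, under hypothesis $i$, of the leaves queried along that transcript. Multiplying the successive conditional densities shows that the transcript density is the centred Gaussian density with covariance $\Gamma_i$, evaluated at $y$.

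We have $I\preceq\Gamma_i\preceq2nI$ and $\|\Gamma_1-\Gamma_0\|\le n/H$. The log-likelihood ratio is therefore at most $n(\|y\|_2^2+n)/(2H)$ in absolute value. Under hypothesis $0$, the quantity $y^\top\Gamma_0^{-1}y$ is a sum of $n$ squared standardized innovations, and has mean $n$. Thus $\mathbf E_0\|y\|_2^2\le2n^2$, and the relative entropy between the transcript laws is at most $2n^3/H$.

An $\varepsilon_0$-accurate algorithm needs total variation distance at least $2\varepsilon_0$. Pinsker's inequality gives $n\ge cH^{1/3}$. ∎

### A.5 The exponential lower bound

**Proof of Theorem 4.** Put $\zeta=\exp(-Hz^2v^2/8)$. Since $N\ge1$, we may assume $\zeta\le1/4$. Draw independent uniform signs $\sigma_1,\dots,\sigma_H$. Give the leaf $a_1\cdots a_H$ return $1$ if $\sum_t\sigma_tw_{a_t}\ge Hzv/2$, and return $0$ otherwise.

Under the policy that uses $\pi^{\sigma_t}$ at step $t$, the terms $\sigma_tw_{a_t}$ are independent, lie in $[-1,1]$, and have mean $zv$. By Hoeffding's inequality, this policy receives return $1$ with probability at least $1-\zeta$. Its regularization cost is at most $1/4$. So $V(\emptyset)\ge1/2$ for every choice of signs.

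For a fixed leaf, Hoeffding's inequality over the signs shows that its return is $1$ with probability at most $\zeta$. An algorithm making $n$ queries therefore behaves as it does on the all-zero tree, except with probability $n\zeta$. Accuracy $1/8$ requires its mean outputs on the two inputs to differ by at least $1/4$. Hence $n\ge1/(4\zeta)$.

If $\Omega$ is degenerate, choose $w\ne0$ so that $(\mu_aw_a)_a$ lies in the kernel of its Hessian on the simplex. Along this direction, the linear and quadratic terms vanish. The cubic term vanishes because $\Omega\ge0$. Thus $\Omega(\pi^\pm)\le Cz^4$ for small $z$, and we may take $z=cH^{-1/4}$. ∎
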